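# A (k+1)/2-approximation for the Minimum Common Integer Partition Problem, and a constant ratio for polynomially bounded integers

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-Minimum Common Integer Partition Problem ($k$-MCIP) asks for a smallest multiset of positive integers that refines each of $k$ given multisets. The best known approximation ratio for large $k$ is $0.5625k(1+o(1))$. We give a deterministic algorithm with ratio $(k+1)/2$ for every $k$, using $O(m\log m)$ arithmetic operations on an input of $m$ integers. We then remove the dependence on $k$ for polynomially bounded integers: if all integers are at most $n^C$, where $n$ is the size of the largest multiset and $C$ is fixed, ratio $30(C+1)$ is achievable in polynomial time. Finally, assuming that random noisy 3XOR is hard, we show that ratio $k/3-\varepsilon$ is impossible in polynomial time, and that linear growth in $C$ is necessary.

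*Keywords:* Minimum Common Integer Partition; Approximation algorithm; Knapsack; Hardness of approximation

## 1. Introduction

The *$k$-Minimum Common Integer Partition Problem* was posed by Chen et al. [4] in connection with ortholog assignment and DNA fingerprint assembly. A multiset $T$ of positive integers is an *integer partition* of a multiset $X$ if $T$ can be divided into groups whose sums are the elements of $X$. An instance of $k$-MCIP consists of $k\ge2$ multisets $X_1,\dots,X_k$ of positive integers with equal sums. We seek a smallest multiset that is an integer partition of all of them. For example, $\{3,4,5\}$ is optimal for $X_1=\{3,9\}$, $X_2=\{5,7\}$, $X_3=\{3,4,5\}$.

The problem is APX-hard for every $k\ge 2$ [4]. For general $k$, Chen et al. obtained a ratio of about $k-\frac13$. Woodruff [11] lowered the asymptotic ratio to $0.6139k$, and Zhao, Zhang and Jiang [12] lowered it to $0.5625k$. To our knowledge this is still the best ratio for large $k$. Lin and Tong [8] later gave the absolute ratios $0.6k$ for even $k$ and $0.6k+0.4$ for odd $k$. As observed in [12], $k$-MCIP is a flow decomposition problem in a layered network, so the algorithms of [3,7] give ratios logarithmic in the magnitude of the integers. Constant-gap hardness for the closely related problem of minimum-support coupling appears in [13].

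The algorithm of [12] profits from equal integers only when they lie in adjacent layers of the network. We instead reserve a piece of the solution for an integer, and let every multiset containing that integer use the piece. The other multisets absorb the piece at no extra cost. The only constraint is on the total length of the reserved pieces, so choosing them is a knapsack problem.

This gives ratio $(k+1)/2$ on all instances (Theorem 5), a ratio that was known for pairwise disjoint multisets [12, Corollary 4]. It improves the leading constant of [12], and it improves on [8] for $k=3$ and all $k\ge5$. For $k=2,4$ the ratios of [8] remain better.

Our second algorithm has a ratio that does not involve $k$. If the largest multiset has $n$ elements and the integers have $w$ bits, the ratio is $O(1+w/\log(2+n/w))$ (Theorem 9). This is a constant when the integers are at most $n^C$ for fixed $C$ (Corollary 10). The earlier guarantees for that case grow with $k$ or with $n$.

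Lastly, under the hypothesis that random noisy 3XOR is hard, we show that the first ratio is within a factor $3/2+o(1)$ of optimal as $k\to\infty$, and that the second has the right order of growth in $C$ (Theorem 14).

## 2. Preliminaries

Write $|Y|$ for the number of elements of a multiset $Y$ and $\|Y\|$ for their sum. Intersections and differences respect multiplicities. Logarithms are to base 2. Put
$$Z=\|X_1\|=\dots=\|X_k\|,\qquad m=\sum_i|X_i|,\qquad n=\max_i|X_i|,$$
and let $w$ be the least integer such that all input integers are below $2^w$. The size of a minimum common integer partition is denoted by $opt$. Clearly $opt\ge n$.

**Definition 1.** A *seed* is a multiset $R$ of positive integers with $\|R\|\le Z$. Its *cost* is
$$\operatorname{cost}(R)=|R|+\sum_{i=1}^k|X_i\setminus R|.$$

**Lemma 2.** *From a seed $R$ one can construct a common integer partition of size at most $\operatorname{cost}(R)$, and of size at most $\operatorname{cost}(R)-(k-1)$ if $\|R\|<Z$. If $|R|\le m$, this takes $O(m\log m)$ arithmetic operations.*

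**Proof.** Cut $[0,Z]$ into intervals whose lengths are the elements of $R$, followed by one more interval if $\|R\|<Z$.

Treat each $i$ separately. Assign to the elements of $X_i\cap R$ distinct intervals of the corresponding lengths. The remaining region has total length $\|X_i\setminus R\|$. Traverse it from left to right, skipping the assigned intervals, and give each $x\in X_i\setminus R$ in turn the next $x$ units of length. Make a cut wherever the share of one element ends, except for the last element. This makes $\max\{|X_i\setminus R|-1,0\}$ cuts, all at integer points.

Let $T$ consist of the lengths of the pieces formed by all cuts together. The share of every input integer is a union of pieces, so $T$ is a common integer partition. If $\|R\|=Z$, then $|T|\le\operatorname{cost}(R)$. Otherwise every $X_i\setminus R$ is nonempty, and
$$|T|\le |R|+1+\sum_i(|X_i\setminus R|-1)=\operatorname{cost}(R)-(k-1).$$

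The remaining region for $X_i$ consists of at most $|X_i|+1$ intervals. After $R$ has been sorted, the cuts for $X_i$ are therefore found in $O(|X_i|\log m)$ operations. Sorting all cuts yields $T$. □

## 3. The knapsack algorithm

For positive integers $a$ and $r$, let $f(a,r)$ be the number of multisets $X_i$ containing at least $r$ copies of $a$. If a seed $R$ has $r_a$ copies of each $a$, then $\sum_i|X_i\cap R|=\sum_a\sum_{r\le r_a}f(a,r)$. Hence
$$\operatorname{cost}(R)=m-\sum_a\sum_{r=1}^{r_a}\bigl(f(a,r)-1\bigr).\tag{1}$$
We maximize the double sum greedily.

**Algorithm SEED** $(X_1,\dots,X_k)$

1. For each pair $(a,r)$ with $f(a,r)\ge1$, create an item of weight $a$ and profit $f(a,r)-1$.
2. Sort the items by nonincreasing ratio of profit to weight. Let $Q$ be the longest prefix of total weight at most $Z$.
3. Let $R$ be the multiset of weights of the items in $Q$.
4. Output the common integer partition $T$ obtained from $R$ by Lemma 2.

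There are at most $m$ items, and they can be found by sorting the input. Thus the algorithm uses $O(m\log m)$ arithmetic operations.

## 4. Analysis of the algorithm SEED

The greedy rule need not solve the knapsack problem exactly, but the term $k-1$ in Lemma 2 pays for its error.

**Lemma 3.** *The output of* **SEED** *satisfies $|T|\le\operatorname{cost}(R')$ for every seed $R'$.*

**Proof.** Let $P^*$ be the maximum profit of a set of items of weight at most $Z$. Apply (1) to $R'$. The pairs with $f(a,r)\ge1$ form such a set of items, and the other pairs contribute negative terms to the double sum. Therefore $\operatorname{cost}(R')\ge m-P^*$.

Let $P$ be the profit of $Q$. Since $f(a,r)$ is nonincreasing in $r$, (1) gives $\operatorname{cost}(R)\le m-P$.

If $Q$ contains all items or has weight exactly $Z$, it is optimal even for the fractional knapsack problem. Then $P=P^*$ and $|T|\le m-P^*$.

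Otherwise $\|R\|<Z$, and a fractional optimum consists of $Q$ and a fraction of one more item. That item has profit at most $k-1$, so $P^*\le P+k-1$. Lemma 2 gives $|T|\le m-P-(k-1)\le m-P^*$. □

It remains to exhibit a cheap seed. Following Woodruff [11] and [12, Lemma 3], we distinguish the integers that an optimal solution leaves whole from those that it splits.

**Lemma 4.** *Some seed has cost at most $\frac{k+1}{2}\,opt$.*

**Proof.** Fix an optimal solution $T^*$, regard its elements as distinct objects, and fix its grouping for each $X_i$. Let $A_i\subseteq T^*$ be the set of elements that form a group by themselves in the $i$th grouping. Put $R'=A_1\cup\dots\cup A_k$. This is a seed because $R'\subseteq T^*$.

The values of $A_i$ form a submultiset of both $X_i$ and $R'$. Every other group of the $i$th grouping has at least two elements. Hence $|X_i\setminus R'|\le(opt-|A_i|)/2$. Since $|R'|\le\sum_i|A_i|$ and $|R'|\le opt$,
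$$\operatorname{cost}(R')\le|R'|+\frac k2\,opt-\frac12\sum_i|A_i|\le\frac k2\,opt+\frac{|R'|}2\le\frac{k+1}2\,opt.\qquad\square$$

Lemmas 3 and 4 give our main result.

**Theorem 5.** *For every $k\ge2$,* **SEED** *is a deterministic $(k+1)/2$-approximation algorithm for $k$-MCIP that uses $O(m\log m)$ arithmetic operations.*

## 5. A ratio independent of k

We now divide $[0,Z]$ into segments according to the sizes of the input integers, and give each segment one partition that serves all multisets at once. For $j\ge0$ put
$$u_j=\max_i\sum_{x\in X_i,\ x<2^j}x,\qquad L_j=u_{j+1}-u_j,\qquad J=\{j:L_j>0\}.$$
The sequence $u_j$ is nondecreasing, with $u_0=0$ and $u_j=Z$ for $j\ge w$. In particular $|J|\le w$. The next lemma is a dyadic form of the profile bound of Compton et al. [5].

**Lemma 6.** *We have $\sum_jL_j2^{-j}\le2\,opt$ and $|J|\le4\,opt$.*

**Proof.** Let $T^*$ be optimal. An integer below $2^j$ is made of parts below $2^j$, so $u_j\le\sum_{t\in T^*,\,t<2^j}t$. Thus
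$$\sum_{j\ge0}L_j2^{-j}=\sum_{j\ge1}u_j2^{-j}\le\sum_{t\in T^*}t\sum_{j:\,2^j>t}2^{-j}\le2\,opt.$$
If $j\in J$, some input integer lies in $[2^j,2^{j+1})$. The term $u_{j+1}2^{-(j+1)}$ of the second sum is then at least $1/2$, which proves the bound on $|J|$. □

**Definition 7.** A multiset $U$ of positive integers is *$(L,s)$-universal* if $\|U\|=L$ and the following holds. For every set of integers in $(0,L)$ that are pairwise at least $s$ apart, some ordering of $U$ has all of them among its prefix sums.

We construct universal multisets digit by digit. Saving a logarithmic factor by using a large base is a classical device for addition chains; see [10]. Here, in addition, each part must be used exactly once.

**Lemma 8.** *Let $L,s,D\ge1$ and $B\ge2$ be integers with $s\le B^D$, and let $N=\lceil L/s\rceil$. An $(L,s)$-universal multiset of size at most $D(12N+5B)$ can be constructed in time polynomial in $D$, $N$ and $B$.*

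**Proof.** Put $M=D(4N+B)+2$. If $L<M$, take $L$ copies of 1. Otherwise let $g=\lfloor L/M\rfloor$ and $K=\lfloor L/g\rfloor$. Then
$$M\le K<2M,\qquad 4Dg\le L/N\le s.\tag{2}$$

*Construction.* Start with $K$ *rods* of length $g$ and a possibly empty *stub* of length $L-Kg<g$.

An integer $h$ with $2^l\le h<2^{l+1}$ can be split into the $l+1$ parts $1,2,\dots,2^{l-1},h-2^l+1$. Every integer in $[0,h]$ is a sum of some of these parts. Split the stub and two of the rods in this way, and call these two rods *fine*.

For each $0\le p<D$, label further rods $F(p,d)$ for $0\le d<2N+B$, and $G(p,d)$ for $0\le d<2N$. This uses $M-2$ rods. Split each labelled rod into a *head* and a *tail*. The head of $F(p,d)$ has length $dB^p\bmod g$, and the head of $G(p,d)$ has length $(-dB^p)\bmod g$.

The other rods stay whole. Let $U$ consist of the nonzero lengths of all pieces. By (2), $g\le B^D/4$, so $3\log g\le3D\log B-6\le2DB-6$. Therefore
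$$|U|\le K+(M-2)+3\log g+1\le3M-2+3\log g\le D(12N+5B).$$

*Universality.* Let $c_1<\dots<c_r$ be integers in $(0,L)$ that are pairwise at least $s$ apart. Then $r\le N$. Divide $[0,Kg]$ into $K$ *slots* of length $g$, and place the stub on $[Kg,L]$.

Each of $c_1$ and $c_r$ lies in a slot or in the stub. In the first case, put a fine rod in that slot. In either case, order the pieces there so that the point is a boundary between pieces.

Process the other points $c$ one at a time. Write $c\bmod g=\sum_{p<D}d_pB^p$ with $0\le d_p<B$. For each $p$, choose an integer $e_p\in[0,2N)$ such that $F(p,e_p+d_p)$ and $G(p,e_p)$ are both unused. This is possible because there are fewer than $N$ earlier points, and each excludes at most two values of $e_p$.

The heads of the $2D$ chosen rods have a total length $h$ satisfying
$$h\equiv\sum_p\bigl((e_p+d_p)-e_p\bigr)B^p\equiv c\pmod g,\qquad 0\le h<2Dg.$$
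Fill the interval $[c-h,\,c-h+2Dg]$ with these heads, followed by their tails. Then $c$ is a boundary between pieces.

The endpoints of this interval are multiples of $g$, and by (2) they are within $s/2$ of $c$. Since $s<c<L-s$ and $g\le s/4$, the interval lies in $[0,Kg]$, so it is a union of $2D$ slots.

The interval used for any of the points $c_1,\dots,c_r$ lies within $s/2$ of that point, so these intervals do not overlap. The unused rods are as many as the unfilled slots, and we place them there arbitrarily. □

**Algorithm SCALE** $(X_1,\dots,X_k)$

1. Put $B=2+\lfloor n/w\rfloor$ and $D=\lceil w/\log B\rceil$.
2. For each $j\in J$, construct an $(L_j,2^j)$-universal multiset $U_j$ by Lemma 8.
3. Output the disjoint union $T$ of the $U_j$.

**Theorem 9.** **SCALE** *runs in polynomial time, with $k$ part of the input, and has approximation ratio at most*
$$117\left\lceil\frac{w}{\log(2+\lfloor n/w\rfloor)}\right\rceil .$$

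**Proof.** Lemma 8 applies because $2^j\le2^w\le B^D$ for $j\in J$.

Fix $i$, and lay out $X_i$ along $[0,Z]$ in nondecreasing order. Its elements below $2^j$ lie within $[0,u_j]$. Hence its prefix sums in $(u_j,u_{j+1})$ are pairwise at least $2^j$ apart. We can therefore arrange $U_j$ along $[u_j,u_{j+1}]$ with a boundary at each of them. Doing this for all $j\in J$ shows that $T$ is an integer partition of $X_i$.

By Lemmas 6 and 8, and since $|J|\le w$ and $n\le opt$,
$$\begin{aligned}|T|&\le D\sum_{j\in J}\bigl(12L_j2^{-j}+12+5B\bigr)\\&\le D\bigl(24\,opt+22|J|+5n\bigr)\le D\bigl(29\,opt+22|J|\bigr).\end{aligned}\tag{3}$$
The ratio follows from $|J|\le4\,opt$. The running time is polynomial because $D\le w$, $B\le n+2$ and $L_j2^{-j}\le2\,opt\le2m$. □

**Corollary 10.** *For each fixed $C\ge1$, the instances whose integers are at most $n^C$ admit a deterministic polynomial-time $30(C+1)$-approximation, with $k$ part of the input.*

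**Proof.** Here $w\le C\log n+1$, so $w/\log B\le C+o(1)$ as $n\to\infty$. Once $n$ exceeds a constant depending on $C$, we have $D\le C+1$ and $22|J|\le22w\le n\le opt$, and (3) gives the claim. For smaller $n$, the sum $Z\le n^{C+1}$ is bounded, and we try all its partitions. □

## 6. A conditional lower bound

A *random equation* on $\nu$ Boolean variables consists of a uniformly random ordered triple of distinct variables and a bit. In the *null* distribution, the bits are independent and uniform. In the *$\mu$-planted* distribution, one uniformly random assignment is drawn. Each bit is then the parity of its three variables, flipped independently with probability $\mu$. In both distributions the triples are independent.

**Hypothesis 11 (noisy 3XOR).** There is a $\delta>0$ such that, for every constant $\mu\in(0,1/2)$, no randomized polynomial-time algorithm given $\lceil\nu^{1+\delta}\rceil$ equations tells the two distributions apart with error probability $o(1)$.

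Assumptions of this kind go back to Feige [6] and Alekhnovich [1]. The known polynomial-time algorithms need about $\nu^{3/2}$ equations; see [2] for background.

Fix $\delta$ as in the hypothesis, integers $k\ge2$ and $C\ge1$, and $\eta\in(0,1)$. Asymptotic notation in the following lemmas and proofs refers to $\nu\to\infty$. Put
$$\ell=\lceil\nu^{1+\delta/2}\rceil,\quad n=\ell+1,\quad b=\lceil C\log n\rceil,\quad q=2^b,\quad \theta=\Bigl\lfloor(1-\eta)\frac{kC}{k+C}\,\ell\Bigr\rfloor .$$
For $y\in\{0,\dots,q-1\}^{k\ell}$, define an instance $I(y)$ as follows. Divide the coordinates into $k$ blocks of size $\ell$. The multiset $X_i$ consists of the integers $x_e=y_e+3q$ for $e$ in block $i$, and one positive *filler* that brings its sum to $Z=4k\ell q$. Each multiset has $n$ elements, and for large $\nu$ all integers are at most $Z<8kn^{C+1}\le n^{C+2}$.

**Lemma 12.** *If $y$ is uniform, then $opt(I(y))>\theta$ with probability $1-o(1)$.*

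**Proof.** Pad a solution of size at most $\theta$ with zeros so that it has exactly $\theta$ parts. Each part is assigned to one of the $n$ elements of each multiset, so there are at most $n^{k\theta}\le q^{k\theta/C}$ assignment patterns.

For a fixed pattern, the vector $(x_e)$ is a linear function of the parts, so it lies in a real subspace of dimension at most $\theta$. Some set of at most $\theta$ coordinates determines a point of this subspace. Thus at most $q^\theta$ vectors $y$ fit the pattern. The probability that $opt\le\theta$ is therefore at most $q^{\theta(k+C)/C-k\ell}\le q^{-\eta k\ell}$. □

Let $A$ be the $k\ell\times\nu$ incidence matrix of $k\ell$ independent random triples. Let $t\in\{0,\dots,q-1\}^\nu$ be uniform. Let $z$ be a vector of $k\ell$ integers of $b$ bits each, whose bits are independently equal to 1 with probability $\mu$. Call $y=(At+z)\bmod q$ a *$\mu$-planted vector*.

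**Lemma 13.** *There is a constant $\mu>0$ such that a $\mu$-planted vector $y$ satisfies $opt(I(y))\le(3+\eta)\ell$ with probability $1-o(1)$.*

**Proof.** Call a $b$-bit integer *light* if at most $2\mu b$ of its bits are 1. Each $z_e$ is light with probability $1-o(1)$. For $\mu<1/4$ there are at most $q^{H(2\mu)}$ light integers, where $H$ is the binary entropy function. Since $q$ is polynomial in $\nu$, we can fix $\mu$ so that this number is at most $\nu^{\delta/4}$ for large $\nu$.

Condition on $t$. If row $e$ has the triple $(v_1,v_2,v_3)$, split $x_e$ into the three parts
$$t_{v_1}+1,\qquad t_{v_2}+1,\qquad t_{v_3}+z_e+(3-h_e)q-2,$$
where $h_e=\lfloor(At+z)_e/q\rfloor\in\{0,1,2,3\}$. The third part is positive because $x_e\ge3q$ and the first two sum to at most $2q$. When $z_e$ is light, all three parts belong to a set $V$ that depends only on $t$ and has size at most $\nu+4\nu^{1+\delta/4}=o(\ell)$.

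Let $c_{i,a}$ be the number of parts of value $a$ in block $i$, and let $R$ contain $\max_ic_{i,a}$ copies of each $a$. Then $\|R\|\le\sum_ex_e<Z$. Adding the part $Z-\|R\|$ to $R$ gives a common integer partition, since the parts not needed by block $i$ sum to its filler. Hence $opt\le|R|+1$.

The expected number of elements of $R$ outside $V$ is $o(\ell)$. For $a\in V$, the counts $c_{1,a},\dots,c_{k,a}$ have a common mean $\lambda_a$. Each is a sum of independent variables with values in $[0,3]$, so its variance is at most $3\lambda_a$. Consequently
$$E\bigl[\max_ic_{i,a}\bigr]\le\lambda_a+\Bigl(E\sum_i(c_{i,a}-\lambda_a)^2\Bigr)^{1/2}\le\lambda_a+\sqrt{3k\lambda_a}.$$
As $\sum_a\lambda_a\le3\ell$, the Cauchy–Schwarz inequality gives
$$E|R|\le3\ell+3\sqrt{k\ell|V|}+o(\ell)=3\ell+o(\ell).$$
We always have $|R|\ge3\ell$, so Markov's inequality applied to $|R|-3\ell$ completes the proof. □

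In the next theorem, a randomized approximation algorithm always returns a feasible solution and meets its ratio with probability at least $1/2$. The proof lifts equations modulo 2 to equations modulo $2^b$ one bit at a time. Liu et al. [9] use a lifting of this kind for learning parity with noise.

**Theorem 14.** *Assume Hypothesis 11, and fix integers $k\ge2$, $C\ge1$ and a real $\varepsilon>0$. No randomized polynomial-time algorithm approximates $k$-MCIP within*
$$\frac{kC}{3(k+C)}-\varepsilon,$$
*even on instances whose integers are at most $n^{C+2}$. In particular, none achieves ratio $k/3-\varepsilon$ on all instances.*

**Proof.** Suppose that such an algorithm exists, with ratio $\rho$. Choose $\eta$ so small that $\rho(3+\eta)\ell\le\theta$ for large $\nu$, and take $\mu$ from Lemma 13. *Accept* a vector $y$ if the algorithm returns at most $\theta$ parts on $I(y)$. By Lemmas 12 and 13, a uniform vector is accepted with probability $o(1)$, and a planted vector with probability at least $1/2-o(1)$.

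For $0\le h<b$, let $t^{(h)}\in\{0,1\}^\nu$ be uniform, and let $z^{(h)}\in\{0,1\}^{k\ell}$ have independent entries of mean $\mu$. For $0\le j\le b$, define
$$Y_j=\Bigl(\sum_{h<j}2^h\bigl(At^{(h)}+z^{(h)}\bigr)+2^jW_j\Bigr)\bmod q,$$
where $W_j$ is a uniform vector modulo $2^{b-j}$ and all choices are independent. Then $Y_0$ is uniform and $Y_b$ is $\mu$-planted.

Consider the following test on a batch of $k\ell$ equations with matrix $A$ and bit vector $\beta$. Choose $j\in\{0,\dots,b-1\}$ uniformly, and check whether
$$y=\Bigl(\sum_{h<j}2^h\bigl(At^{(h)}+z^{(h)}\bigr)+2^j\beta+2^{j+1}W_{j+1}\Bigr)\bmod q$$
is accepted.

For a null batch, $y$ is distributed as $Y_j$. For a planted batch, let $t^{(j)}$ and $z^{(j)}$ be its hidden assignment and noise. Then $\beta=At^{(j)}+z^{(j)}-2\gamma$ for an integer vector $\gamma$. Modulo $2^{b-j-1}$, the vector $W_{j+1}-\gamma$ is uniform and independent of the other choices. Thus $y$ is distributed as $Y_{j+1}$.

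Averaging over $j$ gives a telescoping sum. For large $\nu$, the acceptance probability of a planted batch therefore exceeds that of a null batch by at least $1/(3b)$.

Since $b=O(\log\nu)$, an input of $\lceil\nu^{1+\delta}\rceil$ equations contains $b^3$ disjoint batches for large $\nu$. In each batch replace $\beta$ by $(\beta+At')\bmod2$, with a fresh uniform $t'\in\{0,1\}^\nu$. The batches are now independent, and they are either all null or all planted.

Run the test on these batches and on $b^3$ newly generated null batches. Answer "planted" if the first acceptance frequency exceeds the second by more than $1/(6b)$. Each frequency has variance at most $b^{-3}$, so by Chebyshev's inequality the error probability is $O(1/b)=o(1)$. This contradicts Hypothesis 11.

The last assertion follows by taking $C$ sufficiently large. □

## 7. Concluding remarks

Since $kC/(k+C)\ge\frac12\min\{k,C\}$, our results determine the approximability of $k$-MCIP up to an absolute constant factor under Hypothesis 11. For fixed integers $k\ge2$ and $C\ge3$, the best polynomial-time ratio on instances with integers at most $n^C$ is $\Theta(\min\{k,C\})$. For unrestricted integers it lies between $k/3$ and $(k+1)/2$.

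We leave open which leading constant in $[1/3,1/2]$ is correct, and whether a lower bound linear in $k$ follows from $\mathrm P\ne\mathrm{NP}$ alone.

## References

[1] M. Alekhnovich, More on average case vs approximation complexity, in: Proc. FOCS, 2003, pp. 298–307.

[2] K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan, Near-optimal time-sparsity trade-offs for solving noisy linear equations, arXiv:2411.12512, 2024.

[3] M. Cáceres, M. Cairo, A. Grigorjew, S. Khan, B. Mumey, R. Rizzi, A.I. Tomescu, L. Williams, Width helps and hinders splitting flows, arXiv:2207.02136, 2022.

[4] X. Chen, L. Liu, Z. Liu, T. Jiang, On the minimum common integer partition problem, in: Proc. CIAC, LNCS, Vol. 3998, Springer, 2006, pp. 236–247.

[5] S. Compton, D. Katz, B. Qi, K. Greenewald, M. Kocaoglu, Minimum-entropy coupling approximation guarantees beyond the majorization barrier, arXiv:2302.11838, 2023.

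[6] U. Feige, Relations between average case complexity and approximation complexity, in: Proc. STOC, 2002, pp. 534–543.

[7] A. Grigorjew, W. Jiamjitrak, B. Mumey, A.I. Tomescu, Width parameters for minimum flow decomposition, arXiv:2409.20278, 2024.

[8] G. Lin, W. Tong, An improved approximation algorithm for the minimum common integer partition problem, Inform. and Comput. 281 (2021) 104784.

[9] H. Liu, X. Wang, K. Yang, Y. Yu, The hardness of LPN over any integer ring and field for PCG applications, in: Proc. EUROCRYPT, 2024.

[10] N. Pippenger, On the evaluation of powers and monomials, SIAM J. Comput. 9 (1980) 230–250.

[11] D.P. Woodruff, Better approximations for the minimum common integer partition problem, in: Proc. APPROX-RANDOM, Springer, 2006.

[12] W. Zhao, P. Zhang, T. Jiang, A network flow approach to the Minimum Common Integer Partition Problem, Theoret. Comput. Sci. 369 (2006) 456–462.

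[13] The approximation complexity of minimum-entropy and concave-cost couplings, preprint, arXiv:2612.12535, 2026.
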